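# How Optimistic Can Importance Weighted Active Learning Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The first experiments on importance weighted active learning dropped the nested version space and tried an optimistic slack in place of a generalization bound. We ask how small this slack can be. For bounded linear separators on bounded inputs, under hinge, logistic, squared or absolute loss, every slack of at least $1/t$ at time $t$ is consistent in probability, whatever the dimension. The constant is sharp: for $0<\lambda<1$, the slack $\lambda/t$ fails for hinge loss on the line. The positive result comes from a safety theorem for arbitrary bounded losses and classes with finite bracketing numbers. That theorem needs no floor on the query probabilities, and applies even when the importance weighted loss estimates do not converge.

## 1 Introduction

An importance weighted active learner requests each label with some probability $p_t$, gives it weight $1/p_t$, and minimizes the weighted loss. In the *loss-weighting* rule of Beygelzimer, Dasgupta and Langford [2], $p_t$ is the largest loss difference between two surviving hypotheses. A hypothesis survives as long as its estimated loss has always been within a slack $\Delta_t$ of the best, where $\Delta_t$ is a generalization bound.

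The experiments in section 7 of [2] use a simpler algorithm. It minimizes over the whole class and keeps only the latest constraint, so a rejected hypothesis can return. It was run with $\Delta_t=\sqrt{d/t}$ and with the optimistic choice $1/\sqrt t$, and both worked. Does this algorithm need a generalization bound at all? If not, how small can its slack be?

**Limits of the Existing Guarantees.** Known arguments do not answer these questions.

1. The consistency claim in [2] appeals to a theorem that assumes $p_t\ge p_{\min}>0$. Loss-weighting has no such floor.
2. The other guarantees for loss-weighting [2, 7] use nested version spaces, and a slack large enough to retain the best hypothesis.
3. The version-space-free method of [3] is specific to 0–1 loss, and its query probabilities are scaled by $\log|H|$.

**Cautious Importance Weighting.** We replace the floor by a condition on the influence of one example. Its main requirement is that a single weighted example may erase a large lead, but may not reverse it. Section 3 shows that this condition gives consistency. Section 4 shows that, for convex margin losses with negative slope at zero, the simplified algorithm satisfies it whenever $\Delta_t\ge1/t$.

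Together with the lower bounds of section 5, this gives the following picture for bounded linear separators in $\mathbb R^d$. Rates refer to the worst-case expected excess loss, averaged over the first $T$ rounds. The negative results use hinge loss with $d=1$.

| Slack $\Delta_t$ | Behavior |
|---|---|
| $\lambda/t$, $0<\lambda<1$ | inconsistent |
| $\lambda/t$, $\lambda\ge1$ | consistent; rate between $1/\ln T$ and $\ln\ln T/\ln T$ |
| $t^{-a}$, $1/2<a<1$ | rate $T^{a-1}$ up to logarithms, for fixed $d$ |
| $1/\sqrt t$ | rate $\tilde O(d/\sqrt T)$ |
| $\sqrt{d/t}$ | rate $\tilde O(\sqrt{d/T})$ |

Section 6 treats label complexity. For logistic and squared loss, the slack $1/t$ already gives rate $\tilde O(\sqrt{d/T})$, using $\tilde O(\sqrt{dT})$ labels on every distribution. Section 7 shows that almost sure convergence can fail, and that the simplified algorithm can fail on a nonconvex class.

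### 1.1 Additional Prior Work

The closest work is that of Beygelzimer, Hsu, Langford and Zhang [3]. They query with probability of order $\min\{1,(G^{-2}+G^{-1})C\log t/t\}$. Here $G$ is the gap in estimated error to the best classifier predicting the other label, and $C$ has order $\log(|H|/\delta)$. Karampatziakis and Langford [13] interpret $tG$ as the weight needed to flip a prediction. Later work improves label complexity for 0–1 loss [12, 9], using deviation bounds for the class.

For plain importance weights, analyses of adaptively collected data allow floors $t^{-a}$ with $a<1$ [4, 16]. They proceed through uniform convergence of the weighted losses, which can fail in our setting (Observation 7.1). Sampling inversely to a margin appears in [5] for the Perceptron, and selective sampling with strongly convex losses is studied in [11].

Our proofs borrow several ideas. Perturbation by signed ghost examples comes from oracle-efficient online learning [14, 8]. Spreading an error term over many scales is modeled on the Yamada–Watanabe argument for diffusions [15]. Section 4.1 uses the exponential weights potential, and section 6.2 uses the log-determinant argument of [10, 6].

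## 2 Preliminaries

Examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $D$. A hypothesis $h\in H$ has loss $\ell_z(h)=l(h(x),y)\in[0,1]$ and expected loss $L(h)$. Let $h^*$ minimize $L$, and put
$$L^*=L(h^*),\qquad \mathcal E(h)=L(h)-L^*.$$
We assume that $h^*$ and the empirical minimizers below exist. For measurability, $H$ is countable, or is a compact metric space on which the losses are continuous.

With independent uniform signs $\sigma_i$, the Rademacher average is
$$R_m=\mathbb E\sup_{h\in H}\frac1m\sum_{i=1}^m\sigma_i\ell_{z_i}(h).$$

We say that $H$ has *finite brackets* if, for every $\epsilon>0$, it is a finite union of sets $C$ satisfying
$$\mathbb E\Big[\sup_{h\in C}\ell_z(h)-\inf_{h\in C}\ell_z(h)\Big]\le\epsilon.$$
This implies $R_m\to0$. It holds for finite classes, for the linear classes of section 4, and for countable VC classes under 0–1 loss [1].

## 3 Cautious Rejection Thresholds

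Algorithm 1 is the skeleton of [2], written with unnormalized losses.

> **Algorithm 1** IWAL
>
> Set $F_0=0$ and choose $h_0\in H$. For $t=1,2,\dots$:
> 1. Receive $x_t$, and compute $p_t=p_t(x_t)\in[0,1]$ from the history.
> 2. With probability $p_t$, request $y_t$ and set $w_t=1/p_t$. Otherwise set $w_t=0$.
> 3. Set $F_t=F_{t-1}+w_t\ell_{z_t}$, and let $h_t$ minimize $F_t$ over $H$.

We call $h_t$ the *leader*, and $Z_t(h)=F_t(h)-F_t(h_t)$ the *deficit* of $h$. The total weight $M_t=\sum_{s\le t}w_s$ satisfies $\mathbb EM_t\le t$. The time-averaged excess loss is
$$\bar{\mathcal E}_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E(h_t).$$

**Definition 1.** Fix numbers $\kappa\ge1$ and $\lambda_t\ge1$, and let $\gamma_t(h)=\max\{1,Z_t(h)/\lambda_t\}$. A rejection threshold is *cautious* if, for all $t\ge0$, $h\in H$ and $z=(x,y)$,
$$-p_{t+1}(x)\,\gamma_t(h)\;\le\;\ell_z(h)-\ell_z(h_t)\;\le\;\kappa\,p_{t+1}(x)\,\gamma_t(h).\tag{1}$$

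When $p_{t+1}(x)>0$, the left inequality gives
$$Z_t(h)+\frac{\ell_z(h)-\ell_z(h_t)}{p_{t+1}(x)}\;\ge\;\min\{Z_t(h)-1,\,0\}.\tag{2}$$
So a hypothesis that trails by at least one cannot overtake the leader in one step. When $p_{t+1}(x)=0$, all hypotheses have the same loss at $x$. Weighted loss differences are therefore always unbiased.

Every class has a cautious threshold with $\kappa=1$:
$$p_{t+1}(x)=\sup_{h,y}\frac{|l(h(x),y)-l(h_t(x),y)|}{\gamma_t(h)}.\tag{3}$$
For 0–1 loss this is $\min\{1,\lambda_t/Z_t(h')\}$, where $h'$ is the best classifier that disagrees with the leader at $x$.

### 3.1 Safety without a floor

**Theorem 3.1.** *Run Algorithm 1 with any cautious threshold, on any distribution.*

*(a) For all integers $m,T\ge2$,*
$$\bar{\mathcal E}_T\le 2R_m+\frac3m+\frac{2\ln(4\kappa m^3)}{\ln T}.$$

*(b) If $H$ has finite brackets, then $\mathcal E(h_T)\to0$ in probability. More generally, for every deterministic sequence $0\le b_T=o(T)$,*
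$$\sup\{\mathcal E(h):Z_T(h)\le b_T\}\to0\quad\text{in probability}.$$

The choice $\lambda_t=1$ is allowed, so the learner needs no information about the complexity of $H$.

For part (a), we divide examples by weight. Light examples have little effect on a perturbed leader, and heavy examples cannot reverse a lead. We have no control over the weights in between, but some choice of the dividing scale makes them rare. The first lemma handles light examples.

**Lemma 1.** *Let $G:H\to\mathbb R$ be bounded and let $W>0$. Draw fresh examples $z_i'$ and signs $\sigma_i$, and put*
$$\nu=W\sum_{i=1}^{m-1}\sigma_i\ell_{z_i'},\qquad \Gamma_z(a)=\sup_H\,(G+\nu+a\ell_z),\qquad \Gamma=\sup_H\,(G+\nu).$$
*Then $e(z)=[\Gamma_z(W)+\Gamma_z(-W)-2\Gamma]/W$ is nonnegative, and $\mathbb E_{\nu,z}\,e(z)\le2R_m$.*

*Proof.* Nonnegativity follows from convexity of $\Gamma_z$. Add an $m$th independent term to $\nu$ to obtain $\nu^+$, and let $\Gamma^+=\sup(G+\nu^+)$. Then $\mathbb Ee=2\,\mathbb E[\Gamma^+-\Gamma]/W$.

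Let $\Gamma^{(i)}$ be the supremum with the $i$th term of $\nu^+$ removed. Each $\Gamma^{(i)}$ has the law of $\Gamma$, and
$$\frac1m\sum_i\Gamma^{(i)}\ge\sup\Big(G+\frac{m-1}m\nu^+\Big)\ge\Gamma^+-\frac1m\sup\nu^+.$$
Taking expectations gives $\mathbb E[\Gamma^+-\Gamma]\le WR_m$. ∎

*Proof of Theorem 3.1(a).* Fix $W\ge1$, and set $A=Wm^2$ and $K=4\kappa m^3$. With $\nu$ as in Lemma 1, define
$$G_t(h)=F_t(h^*)-F_t(h)+A\,\mathcal E(h),\qquad \Psi_t=\mathbb E_\nu\sup_H(G_t+\nu).$$
We have $\sup\nu-\inf\nu\le W(m-1)$ and $A+Wm+1\le2A$. Also $\Psi_0\le2A$ and $\Psi_T\ge\mathbb E\nu(h^*)=0$.

Condition on the first $t$ rounds and on $\nu$, and use the notation of Lemma 1 with $G=G_t$. Choose $\tilde h$ within $1/m$ of maximizing $G_t+\nu$. Comparing it with $h_t$ gives
$$Z_t(\tilde h)+A\,\mathcal E(h_t)\le A\,\mathcal E(\tilde h)+Wm,$$
and hence
$$Z_t(\tilde h)\le2A,\qquad \mathcal E(\tilde h)\ge\mathcal E(h_t)-1/m.\tag{4}$$

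Suppose the next example $z$ has query probability $1/w>0$. Averaged over the query, the supremum changes by
$$\ell_z(h^*)+\frac{\Gamma_z(-w)-\Gamma}{w}.$$
We bound this by $\ell_z(h^*)-\ell_z(\tilde h)+r(z)$, in three cases.

- *Light: $w\le W$.* By convexity,
$$\frac{\Gamma_z(-w)-\Gamma}{w}\le\frac{\Gamma_z(-W)-\Gamma}{W}=e(z)-\frac{\Gamma_z(W)-\Gamma}{W}\le e(z)-\ell_z(\tilde h)+\frac1m.$$
Take $r(z)=e(z)+1/m$.

- *Middle: $W<w\le KW$.* Losses are nonnegative, so $\Gamma_z(-w)\le\Gamma$. Take $r(z)=1$.

- *Heavy: $w>KW$.* By (2),
$$\Gamma_z(-w)\le Z_t(h^*)-w\ell_z(h_t)+1+A+\sup\nu.$$
Since $\Gamma\ge Z_t(h^*)+\nu(h_t)$, we get $(\Gamma_z(-w)-\Gamma)/w\le-\ell_z(h_t)+2A/w$. By (1) and (4), $\ell_z(\tilde h)-\ell_z(h_t)\le2\kappa A/w$. As $4\kappa A/w\le1/m$, take $r(z)=1/m$.

If the query probability is zero, the bound holds with $r(z)=0$.

Since $\tilde h$ does not depend on $z$, Lemma 1 and (4) give
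$$\mathbb E[\Psi_{t+1}-\Psi_t]\le-\mathbb E\,\mathcal E(h_t)+2R_m+\frac2m+\mathbb P(W<1/p_{t+1}\le KW).$$
Summing over $t$,
$$\bar{\mathcal E}_T\le2R_m+\frac2m+\frac{2Wm^2}T+\frac1T\sum_{t=1}^T\mathbb P(W<1/p_t\le KW).\tag{5}$$

If $T<K$, the claim is trivial. Otherwise let $J=\lfloor\ln T/\ln K\rfloor$, and consider $W=K^j$ for $0\le j<J$. The algorithm does not depend on $W$, and the intervals $(K^j,K^{j+1}]$ are disjoint. So for some $j$, the last term of (5) is at most $1/J\le2\ln K/\ln T$. Since $W\le T/K$, the third term is at most $1/m$. ∎

To pass from the time average to the final hypothesis, we show that a set of bad hypotheses is unlikely to be near the lead at any prescribed time.

**Lemma 2.** *Suppose the threshold is cautious. Let $0<\epsilon\le1$, and let $C\subset H$ be nonempty with $\mathbb E\inf_{h\in C}\ell_z(h)\ge L^*+\epsilon/2$. Put $a=\epsilon/(8\kappa)$. For every $s\ge2/a$,*
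$$\mathbb P\Big(\inf_{h\in C}Z_T(h)\le s\Big)\le2\Big(\frac sT\Big)^a+\frac{2T}{s}\,\bar{\mathcal E}_T.$$

*Proof.* Let $\zeta_t=\inf_CZ_t$. Condition on the first $t$ rounds, write $\zeta=\zeta_t$, and define
$$X=\max\Big\{-\zeta,\;w_{t+1}\Big(\inf_C\ell_{z_{t+1}}-\ell_{z_{t+1}}(h_t)\Big)\Big\}.$$
Because $\min F_{t+1}\le F_{t+1}(h_t)$, we have $\zeta_{t+1}\ge\zeta+X\ge0$. By (1), $|X|\le\kappa(1+\zeta)$. Also $\mathbb E|X|\le1$. Together with unbiasedness, this gives
$$\mathbb EX\ge\epsilon/2-\mathcal E(h_t),\qquad \mathbb EX^2\le\kappa(1+\zeta).$$

Set $c=1/(2\kappa)$ and
$$f(\tau,\zeta)=\frac{\tau^{1-a}}{\tau+c\zeta},$$
which decreases in $\zeta$. Let $\tau\ge s$ and $v=\tau+c\zeta$. Since $v+cX\ge\tau$,
$$\frac1{v+cX}=\frac1v-\frac{cX}{v^2}+\frac{c^2X^2}{v^2(v+cX)}\le\frac1v-\frac{cX}{v^2}+\frac{c^2X^2}{v^2\tau}.$$
Using $c\epsilon/2=2a$, we obtain
$$\frac{\mathbb Ef(\tau,\zeta_{t+1})}{f(\tau,\zeta)}\le1+\frac1v\Big[c\,\mathcal E(h_t)-2a+\frac{c(1+\zeta)}{2\tau}\Big].$$
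On the other hand, the inequality $x\ge1+\ln x$, with $a\le1/8$ and $\tau\ge2$, gives
$$\frac{f(\tau+1,\zeta)}{f(\tau,\zeta)}\ge1+\frac{1-a}{\tau+1}-\frac1v\ge1+\frac1v\Big[\frac{c\zeta}{2\tau}-a-\frac1\tau\Big].$$
Now $(1+c/2)/\tau\le a$ and $f(\tau,\zeta)/v\le s^{-1-a}$. Therefore
$$\mathbb Ef(\tau,\zeta_{t+1})\le f(\tau+1,\zeta_t)+s^{-1-a}\mathcal E(h_t).$$

Take $\tau=s+T-t-1$ and sum over $t$. As $\zeta_0=0$,
$$\mathbb Ef(s,\zeta_T)\le T^{-a}+s^{-1-a}\,T\bar{\mathcal E}_T.$$
When $\zeta_T\le s$, we have $f(s,\zeta_T)\ge s^{-a}/2$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.1(b).* Part (a) gives $\bar{\mathcal E}_T\to0$. Fix $0<\epsilon\le1$. Cover $H$ by finitely many sets, say $n$, with bracket width at most $\epsilon/2$, and intersect each with $\{h:\mathcal E(h)\ge\epsilon\}$. Lemma 2 applies to every nonempty intersection. Taking $s=\beta T$ gives
$$\limsup_{T\to\infty}\;\mathbb P\big(\exists h:\ \mathcal E(h)\ge\epsilon,\ Z_T(h)\le\beta T\big)\le2n\beta^a.$$
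Let $\beta\to0$. ∎

## 4 Loss-Weighting with One Constraint

Algorithm 2 is the threshold used in section 7 of [2]. We write $\lambda_t=t\Delta_t$ for $t\ge1$, and $\lambda_0=\lambda_1$.

> **Algorithm 2** one-constraint loss-weighting
> 1. Let $V_t=\{h\in H:Z_t(h)\le\lambda_t\}$.
> 2. Return $p_{t+1}(x)=\max_{f,g\in V_t,\;y}\;\big[l(f(x),y)-l(g(x),y)\big]$.

The *linear setting* means the following. The class is $H=\{u\in\mathbb R^d:\|u\|\le B\}$, inputs satisfy $\|x\|\le1$, labels are $\pm1$, and $\ell_z(u)=\phi(y\,u\cdot x)$. The function $\phi:[-B,B]\to[0,1]$ is convex and $C_1$-Lipschitz, with left derivative $-C_0<0$ at zero. After normalization, hinge, logistic, squared and absolute loss all qualify. Constants in this setting may depend on $B$ and $\phi$.

**Lemma 3.** *In the linear setting, if $\Delta_t\ge1/t$ for all $t$, then Algorithm 2 is cautious with $\kappa=2C_1/C_0$.*

*Proof.* Fix $u\in H$ and $z=(x,y)$. Put $\gamma=\gamma_t(u)$, $p=p_{t+1}(x)$ and $v=h_t+(u-h_t)/\gamma$. Convexity gives $Z_t(v)\le Z_t(u)/\gamma\le\lambda_t$, so the segment from $h_t$ to $v$ lies in $V_t$. Convexity also gives
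$$\ell_z(u)-\ell_z(h_t)\ge\gamma\big(\ell_z(v)-\ell_z(h_t)\big)\ge-\gamma p.$$

The predictions at $x$ along this segment form an interval of length $b=|(v-h_t)\cdot x|$. For one of the two labels, at least half of the interval has nonpositive margin, where $\phi$ has slope at most $-C_0$. Thus $p\ge C_0b/2$, and
$$\ell_z(u)-\ell_z(h_t)\le C_1\gamma b\le\kappa\gamma p.\qquad∎$$

**Corollary 1.** *In the linear setting, let $\Delta_t\ge1/t$ for all $t$. For every $d$ and $D$, Algorithm 2 gives $L(h_T)\to L^*$ in probability. Moreover $\bar{\mathcal E}_T=O(\ln\ln T/\ln T)$, uniformly in $d$ and $D$. If also $\Delta_t\to0$ and $h^*$ is unique, then $\mathbb Ep_t\to0$.*

*Proof.* Compactness and the Lipschitz property give finite brackets. The standard contraction bound gives $R_m\le C_1B/\sqrt m$. Apply Theorem 3.1, taking $m=\lceil\ln^2T\rceil$ in part (a).

For the last claim, take $b_T=\lambda_T$ in part (b). By uniqueness and compactness, the diameter of $V_T$ tends to zero in probability, and hence so does $p_{T+1}$. ∎

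### 4.1 A generalization bound

A larger slack gives polynomial rates for the final hypothesis. Write
$$\Sigma_T=\sum_{t=0}^{T-1}\frac1{\lambda_t}.$$

**Theorem 4.1.** *Suppose the threshold is cautious, with $\lambda_t$ nondecreasing. Let $U\subset H$ have at most $N$ elements, where $N\ge3$. Suppose each $h\in H$ has some $u\in U$ with $\sup_z|\ell_z(h)-\ell_z(u)|\le T^{-2}$. Then*
$$\mathbb E\sup_{h\in H}\Big[\mathcal E(h)-\frac{2Z_T(h)}T\Big]\le\epsilon_T:=C\Big(\sqrt{\frac{\kappa\ln N}T}+\frac{\kappa\,\Sigma_T\ln N}T\Big),$$
*where $C$ is an absolute constant. In particular, $\mathbb E\,\mathcal E(h_T)\le\epsilon_T$.*

In the linear setting $\ln N=O(d\ln(2T))$. This gives the upper bounds in the last three rows of the table.

*Proof.* Set $\alpha=\min\{1/16,\;1/(4\kappa\Sigma_T),\;\sqrt{\ln N/(\kappa T)}\}$, and define
$$\Phi_t=\frac1\alpha\ln\sum_{u\in U}\exp\Big(\alpha\big[F_t(h^*)-F_t(u)+t\,\mathcal E(u)/2\big]\Big).$$
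Condition on the first $t$ rounds. Let $\pi$ be the distribution on $U$ with
$$\pi(u)\propto\exp\big(\alpha[-Z_t(u)+(t+1)\mathcal E(u)/2]\big).$$
For the next example $z$, write $p$ for its query probability and $\xi(u)=\ell_z(u)-\ell_z(h_t)$.

By Jensen's inequality, raising the coefficient of $\mathcal E$ from $t/2$ to $(t+1)/2$ increases $\Phi$ by at most $\mathbb E_\pi\mathcal E/2$. The new example then contributes $-\mathbb E_\pi\mathcal E+\mathbb E_z\,r(z)$ in expectation, where
$$r(z)=\mathbb E_\pi\xi+\frac p\alpha\ln\mathbb E_\pi e^{-\alpha\xi/p}\le1,$$
and $r(z)=0$ if $p=0$. By (1), $\xi\ge-p\gamma_t$ and $\xi^2\le\kappa p\gamma_t$. A second-order expansion of the exponential gives
$$r(z)\le\frac\kappa2\,\mathbb E_\pi\big[\alpha\gamma_te^{\alpha\gamma_t}\big]\le\frac\kappa4\,\mathbb E_\pi\big[e^{2\alpha\gamma_t}-1\big].$$

Suppose first that $M_t\le T^2$ and $\lambda_t\ge4\ln N$. Then some $u_0\in U$ has $Z_t(u_0)\le1$. From $\pi(u)\le\pi(u)/\pi(u_0)$ we get
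$$\alpha Z_t(u)\le\alpha+\alpha(t+1)\mathcal E(u)/2+\ln(1/\pi(u)).$$
Since $(t+1)/\lambda_t\le\Sigma_T$, it follows that $\alpha\gamma_t(u)\le a(u)+b(u)$, where
$$a(u)=2\alpha+\frac{\mathcal E(u)}{8\kappa}\le\frac14,\qquad b(u)=\frac{\ln(1/\pi(u))}{\lambda_t}.$$
We have $e^{2(a+b)}\le(e^{4a}+e^{4b})/2$ and $e^{4a}\le1+8a$. Also
$$\mathbb E_\pi e^{4b}=\sum_u\pi(u)^{1-4/\lambda_t}\le N^{4/\lambda_t}\le1+\frac{8\ln N}{\lambda_t}.$$
Hence $r(z)\le2\kappa\alpha+\mathbb E_\pi\mathcal E/8+\kappa\ln N/\lambda_t$.

In the remaining cases, $r(z)\le1\le M_t/T^2+4\ln N/\lambda_t$. Summing over $t$,
$$\mathbb E\Phi_T\le\frac{\ln N}\alpha+2\kappa\alpha T+4\kappa\Sigma_T\ln N+1.$$

Approximating any $h$ by an element of $U$ shows that
$$\Phi_T\ge T\mathcal E(h)/2-Z_T(h)-(M_T+T)/T^2.$$
Substituting $\alpha$ proves the claim with an additional term $O(\ln N/T)$. This term can be absorbed because the left side of the claim is at most one. ∎

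## 5 Lower Bounds on the Slack

One problem supplies both lower bounds.

**Example 1.** Let $H=[-1,1]$ and $x=1$, and let $y=\pm1$ have mean $\mu\in(0,1)$. Use the normalized hinge loss $(1-yu)/2$.

Put $S_t=\sum_{s\le t}w_sy_s$. When $S_t\ne0$, the leader is its sign, so $\mathcal E(h_t)=\mu$ whenever $S_t<0$. Under Algorithm 2,
$$S_{t+1}=\begin{cases}S_t+w\,y_{t+1}&\text{with probability }1/w,\\ S_t&\text{otherwise,}\end{cases}\qquad w=\max\{1,|S_t|/\lambda_t\}.$$
Consequently,
$$\mathbb ES_t=\mu t,\qquad \mathbb E|S_t|\le t,\qquad \mathbb E[S_{t+1}^2-S_t^2]\le1+(2+1/\lambda_t)\,t.\tag{6}$$
We write $S^-=\max\{-S,0\}$.

### 5.1 The constant is sharp

**Theorem 5.1.** *Let $\Delta_t=\lambda/t$ with $0<\lambda<1$. In Example 1 with $\mu=(1-\lambda)/4$, for every $T\ge1$,*
$$\mathbb P\big(\mathcal E(h_T)=\mu\big)\ge\frac{\lambda(1-\lambda)^2}{24}.$$

*Proof.* Let $q=(1-\mu)/2$, and note that $|S_t|/w\le\lambda$. If $S_t\ge0$, the expected increase of $S^-$ is at least $q(1-\lambda)$. If $S_t<0$, it is at least $q-(1-q)\lambda$. Both quantities are at least $(1-\lambda)/4$, so $\mathbb ES_T^-\ge(1-\lambda)T/4$.

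By (6), $\mathbb ES_T^2\le3T^2/(2\lambda)$. The Cauchy–Schwarz inequality gives $\mathbb P(S_T<0)\ge(\mathbb ES_T^-)^2/\mathbb ES_T^2$, which proves the claim. ∎

### 5.2 The cost of a small slack

**Theorem 5.2.** *Let $\Delta_t=c\,t^{-a}$, where $c\ge1$ and $1/2<a\le1$. For every sufficiently large $T$, some choice of $\mu$ in Example 1 gives*
$$\bar{\mathcal E}_T=\Omega\big(T^{a-1}/\ln T\big),$$
*with a constant depending only on $a$ and $c$.*

*Proof.* Write $\Sigma=\Sigma_T=\Theta(T^a)$, and take $\mu=\Sigma/(100\,T\ln T)$. We first show that $\mathbb ES_T^-$ is large. We then show that this forces $S_t$ to spend a constant fraction of its time below zero.

Let $\psi(s)=(1+|s|)\ln(1+|s|)-|s|$, so that $\psi''(s)=1/(1+|s|)$. From $S_t=s$, the expected increase of $\psi$ is
$$\frac{\psi(s+w)+\psi(s-w)-2\psi(s)}{2w}+\mu\,\frac{\psi(s+w)-\psi(s-w)}{2w}.$$
The first term is at least $w/(2(1+|s|+w))\ge1/(6\lambda_t)$. The second is at least $-\mu\ln(2+2|s|)$. By (6) and Jensen's inequality,
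$$\mathbb E\psi(S_T)\ge\Sigma/6-\mu T\ln(2T).$$

Also $\psi(s)\le|s|\ln(1+|s|)\le2|s|\ln T+s^2/T^2$, while (6) gives $\mathbb ES_T^2\le2T^2$. For large $T$, it follows that $\mathbb E|S_T|\ge\Sigma/(15\ln T)$. Hence
$$\mathbb ES_T^-=\frac{\mathbb E|S_T|-\mu T}2\ge\frac{\Sigma}{40\ln T}.\tag{7}$$

Now put $\Lambda=\lambda_T+1$. Define $\chi(r)=(\Lambda+r)\ln(1+r/\Lambda)-r$ for $r\ge0$, and $\chi(r)=0$ for $r<0$. This function is convex, nondecreasing and continuously differentiable. Consider $\chi(-S_t-1)$.

If $S_t\ge0$, then $S_{t+1}\ge-1$, so this quantity stays at zero. If $S_t=-s<0$, the first-order term of its expected increase is nonpositive, because $\mu>0$. The Taylor remainder for a step $\pm w$ is at most that of $v\ln v$ at $v=\lambda_T+s\ge w$, which is at most $w^2/v$. The expected increase is therefore at most $w/v\le1/\lambda_t$.

Summing, and using Jensen's inequality and (7),
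$$\sum_{t<T}\frac{\mathbb P(S_t<0)}{\lambda_t}\ge\chi\Big(\frac{\Sigma}{40\ln T}-1\Big)=\Omega(\Sigma).$$
The last step uses $\chi(r)\ge r(\ln(r/\Lambda)-1)$ and $\Sigma/\Lambda=\Theta(T^{2a-1})$.

Finally, $\sum_{t<T}\lambda_t^{-2}=O(T^{2a-1})$, so Cauchy–Schwarz gives $\sum_{t<T}\mathbb P(S_t<0)=\Omega(T)$. Thus $\bar{\mathcal E}_T=\Omega(\mu)$. ∎

## 6 Label Complexity

### 6.1 Bounded slope asymmetry

Let $C_l$ and $\theta$ be the slope asymmetry and disagreement coefficient of [2]. The proof of Theorem 5.2 there shows that loss-weighting over a set of hypotheses with excess loss at most $r$ has mean query probability at most $2\theta C_l(2L^*+r)$.

In the linear setting with nondecreasing $\lambda_t\ge1$, our Theorem 4.1 gives $\mathbb E\sup_{V_t}\mathcal E\le2\Delta_t+\epsilon_t$. The expected number of labels requested by Algorithm 2 is therefore at most
$$1+2\theta C_l\sum_{t=1}^{T-1}(2L^*+2\Delta_t+\epsilon_t).$$
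For $\Delta_t=\sqrt{d/t}$, this recovers the bound of [2] up to logarithms, with one constraint in place of $T$.

### 6.2 Curved losses

The linear experiments of [2] use logistic loss. For this loss, every slack of at least $1/t$ gives a much faster rate than Example 1 allows.

**Theorem 6.1.** *In the linear setting, suppose $\phi''\ge C_2>0$ and $\Delta_t\ge1/t$ for all $t$. Put $\rho=C_1^2/C_2$ and $K_T=d\ln(1+2C_2B^2T)$. For every distribution, Algorithm 2 satisfies*
$$\bar{\mathcal E}_T\le\frac{2K_T}T+\sqrt{\frac{8\rho K_T}T},\qquad \sum_{t=1}^T\mathbb Ep_t\le2K_T+\sqrt{32\rho K_T\sum_{t<T}\lambda_t}.$$

By convexity, the first bound also holds for the average of $h_0,\dots,h_{T-1}$. The second gives $\tilde O(\sqrt d\,T^{3/4})$ labels for slack $1/\sqrt t$, and $\tilde O(\sqrt{dT})$ labels for slack $1/t$. It contains no disagreement coefficient and no term $L^*T$. We do not claim a gain per label over passive learning, which also benefits from curvature.

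*Proof.* Let
$$A_t=\frac{I}{4B^2}+\frac{C_2}2\sum_{s\le t}w_sx_sx_s^\top.$$
Curvature and the optimality of $h_t$ give $(u-h_t)^\top A_t(u-h_t)\le1+Z_t(u)$ for all $u\in H$. Put
$$q_t=\frac{C_2}2\,x_{t+1}^\top A_t^{-1}x_{t+1},\qquad \xi_t(u)=\ell_{z_{t+1}}(u)-\ell_{z_{t+1}}(h_t).$$
By Cauchy–Schwarz,
$$|\xi_t(u)|\le\sqrt{2\rho q_t(1+Z_t(u))}.\tag{8}$$

Let $m_t=\min\{p_{t+1},q_t\}$. Averaged over the query, $\ln\det A_t$ increases by $p_{t+1}\ln(1+q_t/p_{t+1})\ge m_t/2$. Its total increase is at most $d\ln(1+2C_2B^2M_T)$. Hence
$$\sum_{t<T}\mathbb Em_t\le2K_T.\tag{9}$$

By (8), $p_{t+1}\le4\sqrt{\rho\lambda_tq_t}$, and so $p_{t+1}\le m_t+4\sqrt{\rho\lambda_tm_t}$. The label bound follows from (9) and Cauchy–Schwarz.

For the loss bound, write
$$\min F_{t+1}=\min F_t+w_{t+1}\ell_{z_{t+1}}(h_t)-\delta_t,\qquad \delta_t=\sup_u\big[-w_{t+1}\xi_t(u)-Z_t(u)\big].$$
Summing and using $\min F_T\le F_T(h^*)$ gives $T\bar{\mathcal E}_T\le\sum_{t<T}\mathbb E\delta_t$.

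By (2), a hypothesis with $Z_t(u)>1$ contributes nothing positive to $\delta_t$. For all other hypotheses, (1) and (8) give
$$-\xi_t(u)\le\min\{p_{t+1},\,2\sqrt{\rho q_t}\}\le m_t+2\sqrt{\rho m_t}.$$
Thus $\mathbb E\delta_t\le\mathbb E[m_t+2\sqrt{\rho m_t}]$. Apply (9) and Cauchy–Schwarz again. ∎

For hinge loss with slack $1/\sqrt t$, we do not know whether $\tilde O(d/\sqrt T)$ can be improved to $\tilde O(\sqrt{d/T})$.

## 7 Other Examples

The first observation shows that Theorem 3.1 cannot be obtained from convergence of the loss estimates or from a floor of order $1/t$. It also shows that its mode of convergence cannot be strengthened to almost sure convergence.

**Observation 7.1.** *Consider Example 1, and let $\lambda\ge1$.*

1. *With $\Delta_t=\lambda/t$, the estimate $S_T/T$ does not converge to $\mu$ in probability.*
2. *With the same slack and sufficiently small $\mu$, almost surely $h_t=-1$ infinitely often.*
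3. *The fixed threshold $p_t=\min\{1,c/t\}$ is inconsistent for every $c>0$.*

*Proof.* (1) If $S_T\ge\mu T/2$, the next $T$ rounds contain no query with probability at least $e^{-2\lambda/\mu}-o(1)$. In that case the estimate halves.

(2) While $S_t\ge\lambda$, each query multiplies it by $1\pm1/\lambda$. For small $\mu$, the square root of this factor has mean less than one, so $S_t$ almost surely returns below $\lambda$. After each return, a run of $\lceil\lambda\rceil$ negative labels takes it below zero. Such a run has fixed positive probability.

(3) With probability at least $1/2$, $|S_T|\le2T$. Independently, with probability bounded away from zero, the next $T$ rounds contain exactly $\lfloor2c\rfloor+1$ queries, all with negative labels. Each has weight above $T/c$, so $S_{2T}<0$. ∎

Finally, Algorithm 2 can fail when the class is not convex.

**Example 2.** Let two inputs $a,b$ be equally likely. The label space is $\{\pm1\}$, the true label is always $+1$, and the loss is $|y-h(x)|/3$. There are three hypotheses, with predictions on $(a,b)$ given by
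$$f=(0,-1),\qquad g=(2,-1),\qquad h^*=(-1,1).$$
Then $L(f)=L(g)=1/2$ and $L(h^*)=1/3$.

**Observation 7.2.** *For every slack $\Delta_t\to0$, with positive probability Algorithm 2 eventually outputs only $f$ or $g$ in Example 2.*

*Proof.* Choose $t_0$ so that $\Delta_t<1/12$ for all $t\ge t_0$. With positive probability the first $t_0$ inputs all equal $a$ and are all queried. Then $Z_{t_0}(h^*)\ge t_0/3$.

The hypotheses $f$ and $g$ always tie. While $h^*\notin V_t$, the query probabilities at $a$ and $b$ are $2/3$ and $0$. So in each such round the deficit of $h^*$ increases by $1/2$ with probability $1/3$, and otherwise stays fixed. This walk has drift $1/6$, so with positive probability it stays above $t/12$ forever. ∎

By Theorem 3.1, replacing Algorithm 2 with the threshold (3) restores consistency in probability, here and on every class with finite brackets.
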